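# Exactly optimal weights and allocation for functional principal component analysis of Gaussian curves stratified by size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how an endogenously stratified sample should be drawn, and how it should be weighted, in order to estimate a principal subspace. The curves are centred, Gaussian before selection and fully observed. The even part of the selection probability depends only on the norm of the curve, and the strata may also differ by known scale factors. For every spectrum and every sample size at least equal to the target dimension, ordinary PCA of the rescaled curves is exactly minimax among subspace estimators, for the reconstruction and squared Hilbert–Schmidt losses. Given an eigengap and more curves than components, every other positive weighting has a strictly larger risk at every population. The case of random sampling settles a minimaxity question of Wahl. For a Gaussian population with a binary response whose probability increases with the norm, we also find the exactly optimal design: replacing a control by a case never increases the risk, and no sequential design has a smaller maximal risk than ordinary PCA with as many cases as allowed. Finally, for a continuous response probability with values in (0,1), our condition on the selection holds precisely when ignoring the design is consistent for all Gaussian populations with an eigengap.

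**Key words:** choice-based sampling; functional principal components; exact minimaxity; optimal allocation; Itzykson–Zuber measure.

**AMS 2010 Mathematics Subject Classification:** 62H25; 62D05; 62C20; 60B20.

## 1. Introduction

In a choice-based or case-control study, the population is split according to a response and each part is sampled at its own rate. The investigator hopes that some units carry more information than others, so that accuracy can be gained at a fixed cost. The distortion of the sample is then usually undone by inverse-probability weights (Manski and Lerman (1977)).

The effect of a design on principal component analysis (PCA) was studied by Skinner *et al.* (1986). For curves, Cardot *et al.* (2010) gave the asymptotic theory of Horvitz–Thompson PCA. Agonkoui *et al.* (2023) inserted such weights into the multivariate functional PCA (MFPCA) of Happ and Greven (2018) and obtained convergence rates. Their simulations vary the proportion of cases and compare weighted with unweighted estimates. This raises two questions: which weights are best, and which proportion of cases is best?

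Convergence rates cannot decide these questions, since the competitors share the same rate. An exact answer meets an obstacle that is already present under random sampling. The minimax risk for principal subspaces is known up to constants for spiked models (Cai *et al.* (2013), Vu and Lei (2013)) and for standard models of decaying eigenvalues (Wahl (2022)). Wahl (2022, Section 1.3) asks whether the PCA projector is exactly minimax and admissible, among projections of the given rank, when the spectrum is fixed. He notes that this holds for a spectrum with two levels and leaves the other cases open. On weighting and allocation, the closest work known to us is Hong *et al.* (2023). They optimize within the family of weighted PCA estimators, in a high-dimensional limit of a spiked model with heteroscedastic noise.

We answer both questions at finite sample sizes, for Gaussian curves stratified by size. Theorem 1 identifies an exactly minimax estimator and shows that other weightings are strictly dominated. It contains a positive answer to Wahl's question: minimaxity in any dimension, and admissibility in finite dimension. Theorem 2 optimizes the design and the estimator together, over all sequential allocations between two ordered strata. Proposition 1 shows that the restriction on the selection cannot be dropped.

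Section 2 describes the model, Section 3 states the results and Section 4 gives examples. All proofs are in the appendix.

## 2. Multivariate functional principal component analysis under size-based sampling

Let $X=(X_1,\dots,X_P)^\top$ take values in $\mathcal H=L^2(I_1)\times\dots\times L^2(I_P)$. Only the Hilbert structure is used, so $\mathcal H$ may be any real separable Hilbert space, of dimension $2\le D\le\infty$. A finite $D$ covers curves recorded on a common grid.

Fix a summable sequence $\lambda_1\ge\lambda_2\ge\dots>0$ of length $D$. The parameter is an orthonormal basis $\phi=(\phi_j)$ of $\mathcal H$. We write
$$\Gamma_\phi=\sum_j\lambda_j\,\phi_j\otimes\phi_j,\qquad \Phi_l=\sum_{j\le l}\phi_j\otimes\phi_j .$$

### 2.1. Sampling context

A response $Y$ takes finitely many values. In the stratum $Y=k$, the curve has law
$$\mathsf P_{k,\phi}(dx)=Z_k^{-1}\,g_k(x)\,\mathcal N(0,\sigma_k^2\Gamma_\phi)(dx).\tag{1}$$
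Here $g_k:\mathcal H\to[0,1]$ is measurable, $\sigma_k>0$ is known and $Z_k>0$ is the normalizing constant.

The main example is a *Gaussian population with binary response*: $X\sim\mathcal N(0,\Gamma_\phi)$ and $\mathbb P(Y=1\mid X)=\pi(X)$. Then $\sigma_0=\sigma_1=1$, $g_1=\pi$ and $g_0=1-\pi$, and $Z_1=Q^*\in(0,1)$ is the share of cases. A single stratum with $g\equiv1$ gives random sampling.

In a *fixed design*, the labels $Y_1,\dots,Y_N$ are chosen in advance and the curves $X^{(n)}\sim\mathsf P_{Y_n,\phi}$ are independent. In a *sequential design*, $Y_n$ may depend on the earlier curves and on an independent randomization. Given these, $X^{(n)}$ is drawn from $\mathsf P_{Y_n,\phi}$.

### 2.2. Karhunen-Loève representation and loss

Write $X=\sum_j\xi_j\phi_j$. Fix $J$ with $1\le J\le N$ and $J<D$. An *estimator* is a measurable, possibly randomized, function of the sample whose values are orthogonal projections of rank $J$. It may use $\lambda$, the $g_k$ and the $\sigma_k$.

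For a sequence $c_1\ge c_2\ge\dots\ge0$, the loss is
$$L(\Pi,\phi)=\sum_{j\le J}c_j-\operatorname{tr}(\Pi C_\phi),\qquad C_\phi=\sum_jc_j\,\phi_j\otimes\phi_j,\tag{2}$$
and the risk is its expectation. Three choices are standard.

- $c_j=\mathbb 1(j\le J)$ gives $\frac12\|\Pi-\Phi_J\|_{HS}^2$.
- $c_j=\mathbb E\xi_j^2$ gives the excess of the reconstruction error $\mathbb E\|X-\Pi X\|^2$ over its minimum.
- $c_j=\mathbb E(\xi_j^2/\|X\|^2)$ gives the excess relative reconstruction error. This error is the population version of the criterion MRSE of Agonkoui *et al.* (2023).

We check in the appendix that, under (H1) below, the last two descriptions hold for any fixed mixture of the laws (1), with nonincreasing $c$.

### 2.3. Empirical MFPCA

Let $\Pi(S)$ be the projection on the $J$ leading eigenvectors of $S$. For fixed weights $w_n>0$, set
$$\hat\Pi_w=\Pi\Big(\sum_{n=1}^Nw_n\,X^{(n)}\otimes X^{(n)}\Big).$$
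For a binary response with a proportion $H^*\in(0,1)$ of cases in the sample, the *design weights* are $Q^*/H^*$ for cases and $(1-Q^*)/(1-H^*)$ for controls. With these weights, $\hat\Pi_w$ is the estimator of Agonkoui *et al.* (2023) without smoothing or univariate truncation.

We denote by $\hat\Pi$ the estimator with $w_n=\sigma_{Y_n}^{-2}$. When the scales are equal it is ordinary PCA. It uses neither the spectrum, nor the selection functions, nor the population shares.

## 3. Finite sample properties

We use the following assumptions.

- **(H1)** For every $k$, $g_k(x)+g_k(-x)$ depends only on $\|x\|$.
- **(H2)** The population is Gaussian with binary response, and $\pi(x)+\pi(-x)$ is a nondecreasing function of $\|x\|$.
- **(H3)** For some $l<D$, both $\lambda_l>\lambda_{l+1}$ and $c_l>c_{l+1}$.

Assumption (H2) implies (H1). It covers cases defined by $\|X\|>t$, or by a noisy version of this event. Assumption (H3) is needed only for strict inequalities. It holds for the three standard losses whenever $\lambda_J>\lambda_{J+1}$.

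**Theorem 1. (Optimal weights).** *Assume (H1) and take any fixed design. The risks $R$ of $\hat\Pi$ and $R^w$ of $\hat\Pi_w$ do not depend on $\phi$.*

*(i) With the infimum over all estimators,*
$$\inf_{\tilde\Pi}\ \sup_\phi\ \mathbb E_\phi L(\tilde\Pi,\phi)=R .$$
*If $D<\infty$, then $\hat\Pi$ is also admissible.*

*(ii) Assume also (H3) and $J<N$. If the numbers $w_n\sigma_{Y_n}^2$ are not all equal, then $R^w>R$.*

Thus, for a Gaussian population satisfying these assumptions, the design weights increase the risk at every $\phi$ as soon as $H^*\ne Q^*$. Part (i) also applies to smoothed or truncated two-step procedures of rank $J$: none has a smaller maximal risk than $\hat\Pi$.

**Corollary 1. (Random sampling).** *Let $X^{(1)},\dots,X^{(N)}$ be i.i.d. $\mathcal N(0,\Gamma_\phi)$, with $N\ge J$ and any spectrum such that $\lambda_J>\lambda_{J+1}$. Among estimators with values in the projections of rank $J$, the PCA projector is minimax for the loss $\|\Pi-\Phi_J\|_{HS}^2$. It is admissible when $D<\infty$.*

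We turn to the allocation. Under (H2), let $R(m)$ be the risk of ordinary PCA with $m$ cases and $N-m$ controls.

**Theorem 2. (Optimal design).** *Assume (H2) and $J<N$. Then*
$$R(0)\ge R(1)\ge\dots\ge R(N).$$
*Moreover, for every $0\le m\le N$,*
$$\inf\ \sup_\phi\ \mathbb E_\phi L(\tilde\Pi,\phi)=R(m),$$
*where the infimum is over all estimators and all sequential designs of size $N$ that draw at most $m$ cases.*

The minimax risk under random sampling is the average of the $R(m)$ under the binomial law with parameters $(N,Q^*)$. It therefore lies between $R(N)$ and $R(0)$. Sampling only cases and making no correction is optimal for estimating the principal subspace of the whole population.

The last result shows that (H1) is the natural limit of these statements.

**Proposition 1. (When the design can be ignored).** *Consider Gaussian populations with binary response, for a fixed continuous $\pi:\mathcal H\to(0,1)$. Take fixed designs whose proportion of cases tends to $H^*\in[0,1]$.*

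*If (H1) holds, ordinary PCA converges in probability to $\Phi_J$ whenever $\lambda_J>\lambda_{J+1}$. If (H1) fails, there are a spectrum with $\lambda_1>\lambda_2$ and a basis $\phi$ for which ordinary PCA with $J=1$ is inconsistent.*

Hence, in this setting, ignoring the design is either inconsistent for some population or exactly minimax at every sample size.

## 4. Examples

### 4.1. Scale strata and linear responses

In Model 3 of Agonkoui *et al.* (2023), the strata consist of Gaussian curves multiplied by $\sigma_0=2$ and $\sigma_1=4$, and $Q^*=0.3$. The corresponding infinite population satisfies (1) with $g_0=g_1=1$, on the finite-dimensional space that carries the curves. By Theorem 1, a control should receive four times the weight of a case. Under the conditions of part (ii), equal weights are strictly dominated. So are the design weights, unless $H^*=12/19$.

In their Models 1 and 2, the response has the form $Y=\mathbb 1(\langle\beta,X\rangle+e>q)$, with $\beta\neq0$ and independent centred Gaussian noise $e$. If $q=0$, that is $Q^*=1/2$, then $\pi(x)+\pi(-x)=1$ and Theorem 1 applies. If $q\ne0$, then (H1) fails, and Proposition 1 confirms that a correction is needed for some populations.

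### 4.2. Rare cases

The loss caused by the design weights has no uniform bound.

**Proposition 2.** *Let $X\sim\mathcal N(0,\Gamma_\phi)$ with $\lambda_1>\lambda_2$, and let $Y=\mathbb 1(\|X\|^2>t)$. Take $J=1$ and the squared Hilbert–Schmidt loss, and fix $1\le m<N$. As $t\to\infty$, $R(m)\to0$, whereas the risk of design-weighted PCA on the same sample tends to a positive limit.*

The risk under random sampling is positive and does not depend on $t$. The gain from stratifying is therefore unbounded as well.

## 5. Conclusion

For Gaussian curves stratified by size, the weights and the binary allocation can both be optimized exactly. Large curves should be oversampled, and the oversampling should not be corrected. This concerns the principal subspace only; the sample eigenvalues remain distorted by the design.

We have not treated unknown means, irregularly observed curves or allocation among three or more strata. Admissibility in infinite dimension also remains open.

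## Appendix

### Preliminaries

**(a) Invariance.** Under (H1), write $\bar g_k(\|x\|^2)=\frac12(g_k(x)+g_k(-x))$. The Gaussian law is symmetric, so $Z_k$ does not depend on $\phi$. For the same reason, $g_k$ may be replaced by $\bar g_k$ in the expectation of any function of the operators $X^{(n)}\otimes X^{(n)}$. After this replacement, the model is unchanged when one orthogonal map is applied to the curves and to $\phi$. Hence $\hat\Pi_w$ has constant risk.

**(b) Order of the moments.** Let $X\sim\mathcal N(0,\sigma^2\Gamma_\phi)$, and let $\psi\ge0$ satisfy $\mathbb E\psi(\|X\|)\|X\|^2<\infty$. Changing the sign of one score gives $\mathbb E\psi(\|X\|)\xi_i\xi_j=0$ for $i\neq j$. For $i<j$, put $\zeta=\xi_i^2-\xi_j^2$. Exchanging the two scores gives
$$\mathbb E\,\psi(\|X\|)\zeta=\tfrac12\,\mathbb E\Big[\psi(\|X\|)\,\zeta\,\big(1-e^{-\zeta(1/\lambda_j-1/\lambda_i)/(2\sigma^2)}\big)\Big]\ge0 .$$
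The inequality is strict if $\lambda_i>\lambda_j$ and $\psi(\|X\|)$ is not almost surely zero. With (a), this proves our claims about the standard losses.

**(c) Simple eigenvalues.** Almost surely, $\sum_n w_nX^{(n)}\otimes X^{(n)}$ has $\min(N,D)$ distinct positive eigenvalues. If $D\ge N$, condition on the scores of index larger than $N$. The determinant and the discriminant of the weighted Gram matrix are then nonzero polynomials in the remaining scores, which have a density. If $D<N$, apply the same argument to the operator itself. The statement also holds for the compression to the first $d$ coordinates, with $d$ in place of $D$.

### Three lemmas

Fix a finite $d>J$. For $c\in\mathbb R^d$ and $U\in O(d)$, write $c^U=U\operatorname{diag}(c)U^\top$. Fix a nonincreasing $b\in\mathbb R^d$. For a symmetric matrix $S$, let $\mathbb E_S$ denote expectation under the Itzykson–Zuber probability measure
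$$\mu_S(dU)\propto\exp\{\operatorname{tr}(S\,b^U)\}\,dU,$$
where $dU$ is Haar measure.

Let $u_1,\dots,u_d$ be orthonormal eigenvectors of $S$, with eigenvalues $s_1\ge\dots\ge s_d$, and put $c^U_{ij}=\langle u_i,c^Uu_j\rangle$. The measure $\mu_S$ is invariant under left multiplication by the reflection that changes the sign of one $u_j$. We call this *sign symmetry*.

**Lemma 1.** *If $c,\tilde c\in\mathbb R^d$ are nonincreasing, then $\mathbb E_S[c^U_{ij}\,\tilde c^U_{ij}]\ge0$ for all $i\ne j$.*

The proof uses the eigenvector moment flow of Bourgade and Yau (2017). The two combinations of second moments below are polarized forms of the observables of Bourgade *et al.* (2020) and Benigni (2021). Comparing them with independent walks follows the idea of the correlation inequalities for exclusion and inclusion processes (Liggett (1985), Giardinà *et al.* (2010)).

**Proof of Lemma 1.** We may assume that $S=\operatorname{diag}(s)$ and, by continuity, that $b_1>\dots>b_d$.

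*Step 1: a diffusion.* Let $W(t)$ be a symmetric matrix whose entries $W_{ij}$ ($i<j$) and $W_{ii}/\sqrt2$ are independent standard Brownian motions. Set $B(t)=\operatorname{diag}(b)+W(t)$.

We use Theorem 2.3 of Bourgade and Yau (2017), with time rescaled. It states that the eigenvalues $\eta_1(t)>\dots>\eta_d(t)$ of $B(t)$ almost surely never meet. It also states that, conditionally on their paths, the eigenvectors may be taken to solve
$$dv_i=\sum_{k\ne i}\frac{v_k\,d\omega_{ik}}{\eta_i-\eta_k}-\frac12\sum_{k\ne i}q_{ik}\,v_i\,dt,\qquad q_{ik}=(\eta_i-\eta_k)^{-2}.$$
Here $(v_i(0))$ is the standard basis, and $\omega_{ik}=\omega_{ki}$ ($i<k$) are independent standard Brownian motions.

By Itô's formula the conditional generator is $\frac12\sum_{i<k}q_{ik}\mathcal X_{ik}^2$. The rotation field $\mathcal X_{ik}$ sends $v_i$ to $v_k$, $v_k$ to $-v_i$, and the other vectors to $0$.

Fix the eigenvalue paths, so that the $q_{ik}$ are continuous functions of time. Write $\mathbb E^\eta$ for the conditional expectation. We shall use a standard fact about linear differential systems with continuous coefficients: if the off-diagonal coefficients, the source and the initial value are nonnegative, so is the solution.

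*Step 2: first moments.* Put $M_{ij}=v_i^\top\operatorname{diag}(c)v_j$, and define $\tilde M_{ij}$ likewise from $\tilde c$. For distinct $i,j,k$,
$$\mathcal X_{ik}M_{ii}=2M_{ik}=-\mathcal X_{ik}M_{kk},\quad \mathcal X_{ik}M_{ik}=M_{kk}-M_{ii},\quad \mathcal X_{ik}M_{ij}=M_{kj},\quad \mathcal X_{ik}M_{kj}=-M_{ij}.\tag{3}$$
Hence $f_i=\mathbb E^\eta M_{ii}$ satisfies $f_i'=\sum_{k\neq i}q_{ik}(f_k-f_i)$, with $f_i(0)=c_i$.

The differences $\delta_i=f_i-f_{i+1}$ solve a closed linear system. The coefficient of $\delta_r$ in $\delta_i'$ is
$$\sum_{k>r}(q_{i+1,k}-q_{ik})\quad\text{if }r>i,\qquad\qquad\sum_{k\le r}(q_{ik}-q_{i+1,k})\quad\text{if }r<i .$$
Both are nonnegative, because the eigenvalues are ordered. So $f_1\ge\dots\ge f_d$ at all times. The same holds for $\tilde f_i=\mathbb E^\eta\tilde M_{ii}$.

*Step 3: second moments.* Define symmetric arrays by $\alpha_{ii}=0$ and
$$\alpha_{ij}=\mathbb E^\eta M_{ij}\tilde M_{ij}\ \ (i\ne j),\qquad \beta_{ij}=\tfrac12\mathbb E^\eta(M_{ii}\tilde M_{jj}+M_{jj}\tilde M_{ii}),\qquad p_{ij}=\tfrac12(f_i\tilde f_j+f_j\tilde f_i).$$
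For a symmetric array $z$ and $i\ne j$, put
$$(\mathcal Lz)_{ij}=\sum_{k\ne i,j}\big[q_{ik}(z_{kj}-z_{ij})+q_{jk}(z_{ik}-z_{ij})\big],\qquad(\Delta z)_{ij}=z_{ii}+z_{jj}-2z_{ij}.$$
From (3) and the product rule, for $i\ne j$,
$$\begin{aligned}
\alpha_{ij}'&=(\mathcal L\alpha)_{ij}+q_{ij}\big[(\Delta\beta)_{ij}-4\alpha_{ij}\big],\\
\beta_{ij}'&=(\mathcal L\beta)_{ij}+q_{ij}\big[(\Delta\beta)_{ij}-4\alpha_{ij}\big],&\beta_{ii}'&=2\sum_{k\ne i}q_{ik}(\beta_{ik}+2\alpha_{ik}-\beta_{ii}),\\
p_{ij}'&=(\mathcal Lp)_{ij}+q_{ij}(\Delta p)_{ij},&p_{ii}'&=2\sum_{k\ne i}q_{ik}(p_{ik}-p_{ii}).
\end{aligned}$$
The arrays $A=\alpha-\beta+p$ and $G=2\alpha+\beta-p$ vanish at time $0$ and satisfy
$$\begin{aligned}
A_{ij}'&=(\mathcal LA)_{ij}+q_{ij}(\Delta p)_{ij},\\
G_{ij}'&=(\mathcal LG)_{ij}+3q_{ij}(\Delta G)_{ij}+2q_{ij}(\Delta p)_{ij},\qquad G_{ii}'=2\sum_{k\ne i}q_{ik}(G_{ik}-G_{ii}).
\end{aligned}$$
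By Step 2, $(\Delta p)_{ij}=(f_i-f_j)(\tilde f_i-\tilde f_j)\ge0$. The systems for $(A_{ij})_{i\neq j}$ and for $G$ are closed and have nonnegative off-diagonal coefficients. Therefore $3\alpha_{ij}=A_{ij}+G_{ij}\ge0$ for $i\ne j$.

*Step 4: identification.* The density of $B(1/2)$ at a matrix $B$ equals $\exp\operatorname{tr}(\operatorname{diag}(b)B)$ times a function of the spectrum of $B$. Lebesgue measure on symmetric matrices is invariant under orthogonal conjugation. So, given $\eta(1/2)=s$, the matrix with rows $v_i(1/2)^\top$ has law $\mu_{\operatorname{diag}(s)}$, up to the signs of its rows.

These signs do not affect $M_{ij}\tilde M_{ij}$. Averaging Step 3 over the eigenvalue paths proves the lemma for almost every ordered $s$. Continuity gives it for every $s$. ∎

**Lemma 2.** *Let $c$ be nonincreasing. Then $\mathbb E_Sc^U=\sum_i\bar c_i\,u_iu_i^\top$, with $\bar c_1\ge\dots\ge\bar c_d\ge c_d$. More precisely, let $\mathbf 1_l$ be the indicator vector of $\{1,\dots,l\}$. For $i<j$ and $l<d$,*
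$$\bar c_i-\bar c_j\ \ge\ 2(s_i-s_j)(b_l-b_{l+1})(c_l-c_{l+1})\,\mathbb E_S\big[(\mathbf 1_l^U)_{ij}^2\big].\tag{4}$$

**Proof of Lemma 2.** The off-diagonal entries vanish by sign symmetry, and $c^U_{ii}\ge c_d$.

Take $S$ diagonal, and let $\mathcal X_{ij}$ rotate rows $i$ and $j$ of $U$. By invariance of Haar measure, the integral of $\mathcal X_{ij}\big(c^U_{ij}\exp\operatorname{tr}(Sb^U)\big)$ is zero. By (3), this means that
$$\bar c_i-\bar c_j=2(s_i-s_j)\,\mathbb E_S[b^U_{ij}\,c^U_{ij}].$$
Now $b^U_{ij}=\sum_{l<d}(b_l-b_{l+1})(\mathbf 1_l^U)_{ij}$, and likewise for $c$. Expand the product. Every term has nonnegative expectation by Lemma 1, and keeping one term gives (4). ∎

From now on, $b_j=-1/(2\lambda_j)$. Let $\nu_U=\mathcal N(0,\lambda^U)$ on $\mathbb R^d$. Its density $p_U(x)$ is proportional to $\exp(x^\top b^Ux)$, with a constant that does not depend on $U$.

**Lemma 3.** *Let $S_0$ be symmetric with a simple $J$-th eigenvalue. Let $c$ be nonincreasing, and let $\psi$ be bounded and nondecreasing. Put $F_U(x)=\operatorname{tr}\big(\Pi(S_0+xx^\top)\,c^U\big)$. Then*
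$$\mathbb E_{S_0}\Big[\operatorname{Cov}_{x\sim\nu_U}\big(F_U(x),\ \psi(|x|^2)\big)\Big]\ge0 .$$

Step 1 below is the semigroup solution of Stein's equation for a self-decomposable law; see Arras and Houdré (2019). We verify it directly.

**Proof of Lemma 3.** The law of $|x|^2$ under $\nu_U$ has a density and does not depend on $U$. By bounded approximation, we may assume that $\psi'$ is smooth with compact support. Put $\bar\psi=\mathbb E\psi(|x|^2)$.

*Step 1: a scalar equation.* The Laplace transform of $|x|^2$ is $\Lambda(z)=\prod_{j\le d}(1+2\lambda_jz)^{-1/2}$. For $0<a<1$,
$$\frac{\Lambda(z)}{\Lambda(az)}=\exp\int_0^\infty(e^{-zy}-1)\sum_{j\le d}\frac{e^{b_jy}-e^{b_jy/a}}{2y}\,dy .$$
The sum is nonnegative and integrable, so this is the Laplace transform of a compound Poisson variable $\zeta_a\ge0$. Define
$$h(\rho)=\frac12\int_0^1\mathbb E\,\psi'(a\rho+\zeta_a)\,da,\qquad \tau_j(\rho)=\int_0^\infty e^{b_jy}\,h(\rho+y)\,dy .$$
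These functions are smooth and bounded. Since $h\ge0$, we have $\tau_1\ge\dots\ge\tau_d$. Integration by parts gives $\tau_j'+b_j\tau_j=-h$. We claim that
$$2\rho\,h(\rho)-\sum_j\tau_j(\rho)=\psi(\rho)-\bar\psi .\tag{5}$$

Both sides are linear in $\psi$ and vanish on constants. Take first $\psi(\rho)=e^{-z\rho}$ with $z$ imaginary. Since $\sum_j(az-b_j)^{-1}=-2\Lambda'(az)/\Lambda(az)$, the left side equals
$$-z\Lambda(z)\int_0^1\frac{e^{-az\rho}}{\Lambda(az)}\Big(\rho+\frac{\Lambda'(az)}{\Lambda(az)}\Big)da=\Lambda(z)\Big[\frac{e^{-az\rho}}{\Lambda(az)}\Big]_{a=0}^{a=1}=e^{-z\rho}-\Lambda(z),$$
as required. Fourier inversion of $\psi'$ and Fubini's theorem give (5) in general.

*Step 2: a vector field.* Put $T=\tau(|x|^2)^U$. By (5),
$$\operatorname{div}(p_U\,Tx)=p_U\big[\operatorname{tr}T+2x^\top(\tau'+b\tau)^Ux\big]=-p_U\big[\psi(|x|^2)-\bar\psi\big].\tag{6}$$

Fix $x$ such that $S=S_0+xx^\top$ satisfies $s_J>s_{J+1}$, and use coordinates in an eigenbasis of $S$. Moving $x$ in the direction $Tx$ moves $S$ in the direction $Txx^\top+xx^\top T$. The derivative of the spectral projection gives
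$$\nabla F_U(x)\cdot Tx=2\sum_{i\le J<j}\frac{c^U_{ij}\,\big[(Tx)_i\,x_j+x_i\,(Tx)_j\big]}{s_i-s_j}.$$
By sign symmetry, $\mathbb E_S[c^U_{ij}T_{ir}]=0$ unless $r=j$, and $\mathbb E_S[c^U_{ij}T_{jr}]=0$ unless $r=i$. Lemma 1, with $\tilde c=\tau(|x|^2)$, therefore yields
$$\mathbb E_S\big[\nabla F_U(x)\cdot Tx\big]=2\sum_{i\le J<j}\frac{x_i^2+x_j^2}{s_i-s_j}\,\mathbb E_S[c^U_{ij}T_{ij}]\ \ge0.\tag{7}$$

*Step 3: the singular set.* Use now an eigenbasis $(e_i)$ of $S_0$, with eigenvalues $s_i^0$. Suppose that $s_J=s_{J+1}$. By interlacing, both equal $s^0_J$.

The corresponding eigenspace of $S$ contains a nonzero vector orthogonal to $x$. This is an eigenvector of $S_0$ for $s_J^0$, hence a multiple of $e_J$. So $x_J=0$.

The eigenspace also contains a nonzero $v\perp e_J$. It satisfies $(s_i^0-s_J^0)v_i=-x_i\langle x,v\rangle$, which forces $\langle x,v\rangle\ne0$. It follows that $x$ lies in
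$$\Sigma=\Big\{x:\ x_J=0,\ \ 1+\sum_{i\ne J}\frac{x_i^2}{s_i^0-s_J^0}=0\Big\}.$$
This set is empty or is a closed smooth submanifold of codimension two.

*Step 4: integration by parts.* Within any ball, the $\varepsilon$-neighbourhood of $\Sigma$ has volume $O(\varepsilon^2)$. Cut off this neighbourhood with a gradient of order $1/\varepsilon$, and cut off the exterior of a large ball. We obtain $\chi_n\in C_c^\infty(\mathbb R^d\setminus\Sigma)$ with $0\le\chi_n\le1$ and $\chi_n\to1$ almost everywhere, such that
$$\int|\nabla\chi_n|\,|x|\,e^{b_1|x|^2}dx\to0 .$$
By (6),
$$\int\chi_nF_U\,[\psi(|x|^2)-\bar\psi]\,p_U\,dx=\int\chi_n\,(\nabla F_U\cdot Tx)\,p_U\,dx+\int F_U\,(\nabla\chi_n\cdot Tx)\,p_U\,dx .$$
Integrate this with respect to $\mu_{S_0}(dU)$. For fixed $x$, the measure $p_U(x)\mu_{S_0}(dU)$ is a positive multiple of $\mu_{S_0+xx^\top}$. So the first term on the right becomes nonnegative, by (7).

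The second term tends to zero uniformly in $U$, because $F_U$ and $T$ are bounded. The left side converges to the quantity in the lemma. ∎

### Proofs of the main results

**Proof of Theorem 1.** Divide $X^{(n)}$ by $\sigma_{Y_n}$ and multiply $w_n$ by $\sigma_{Y_n}^2$. This preserves (H1) and reduces the problem to $\sigma_k=1$. The risks are constant by (a).

*(i)* Fix an orthonormal basis $e$ of $\mathcal H$. Take $d=D$ if $D<\infty$, and any $d>N$ otherwise. Consider the prior
$$\phi_j=Ue_j\ \ (j\le d),\qquad\phi_j=e_j\ \ (j>d),\qquad U\text{ Haar distributed on }O(d).\tag{8}$$
Let $x_n\in\mathbb R^d$ collect the first $d$ coordinates of $X^{(n)}$, and let $S=\sum_nx_nx_n^\top$.

Neither $g_k$ nor $Z_k$ depends on $U$. So the likelihood is proportional to $\exp\operatorname{tr}(Sb^U)$, and the posterior is $\mu_S$. By Lemma 2, the posterior mean of $C_\phi$ is diagonal in the basis $u_1,\dots,u_d,e_{d+1},\dots$, with nonincreasing entries. Hence $\Pi(S)$ minimizes the posterior expected loss among all projections of rank $J$ on $\mathcal H$.

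By (a), the risk of $\Pi(S)$ has the same value $R_d$ for all $U$. Every estimator therefore has maximal risk at least $R_d$.

If $D<\infty$, then $R_d=R$. If $D=\infty$, compute $R_d$ at $\phi=e$ and let $d\to\infty$. Then $S\to\sum_nX^{(n)}\otimes X^{(n)}$ in norm, so $\Pi(S)\to\hat\Pi$ almost surely by (c). The loss is bounded, and thus $R_d\to R$.

If $D<\infty$, the risk of every estimator is continuous in $U$, by dominated convergence. The prior has full support, so the Bayes estimator $\hat\Pi$ is admissible.

*(ii)* Take $l$ as in (H3) and $d>l$, and put $\kappa=(b_l-b_{l+1})(c_l-c_{l+1})>0$. Let $\Pi'=\Pi(\sum_nw_nx_nx_n^\top)$. Its risk $R_d^w$ is constant in $U$. As in (i), it equals $R^w$ if $D<\infty$ and tends to $R^w$ otherwise.

The numbers $\|\Pi'u_i\|^2$ lie in $[0,1]$ and sum to $J$. So the posterior expected loss of $\Pi'$ exceeds that of $\Pi(S)$ by
$$\sum_{i\le J}\bar c_i-\sum_{i\le d}\bar c_i\|\Pi'u_i\|^2\ \ge\ \tfrac12(\bar c_J-\bar c_{J+1})\,\|\Pi'-\Pi(S)\|_{HS}^2 .$$
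Insert (4) and take expectations. By (a), the resulting expectation can be computed at $\phi=e$. If $D=\infty$, let $d\to\infty$ and use (c) and Fatou's lemma. We obtain
$$R^w-R\ \ge\ \kappa\,\mathbb E\Big[(\hat s_J-\hat s_{J+1})\,\langle\Phi_l\hat\phi_J,\hat\phi_{J+1}\rangle^2\,\|\hat\Pi_w-\hat\Pi\|_{HS}^2\Big],\tag{9}$$
where $(\hat s_j,\hat\phi_j)$ are the eigenelements of $\sum_nX^{(n)}\otimes X^{(n)}$. Since $J<\min(N,D)$, we have $\hat s_J>\hat s_{J+1}>0$ almost surely. It remains to examine the other two factors.

*The third factor is almost surely positive.* By absolute continuity, it suffices to treat i.i.d. Gaussian curves. Let $\mathbb X:\mathbb R^N\to\mathcal H$ be the data operator, and let $v,v'$ be its right singular vectors of indices $J$ and $J+1$.

If $\hat\Pi_w=\hat\Pi$, the weighted operator has a zero entry between $\hat\phi_J$ and $\hat\phi_{J+1}$. This means that $v^\top\operatorname{diag}(w)v'=0$. The law of $\mathbb X$ is invariant under right multiplication by $O(N)$, so $(v,v')$ is, up to signs, a uniform orthonormal pair.

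As $\operatorname{diag}(w)$ is not scalar, $v$ is almost surely not one of its eigenvectors. Given $v$, the vector $v'$ is uniform on the unit sphere of $v^\perp$. So $v^\top\operatorname{diag}(w)v'\neq0$ almost surely.

*The second factor is positive with positive probability.* Replace $g_k$ by $\bar g_k$. An orthogonal map acting on finitely many coordinates then sends the law of the sample to an equivalent law.

Suppose that the factor vanished almost surely. Applying a countable dense family of such maps, we would get, almost surely, $\langle E\hat\phi_J,\hat\phi_{J+1}\rangle=0$ for every orthogonal projection $E$ of rank $l$. But $1\le l<D$, so some such $E$ has $\hat\phi_J+\hat\phi_{J+1}$ in its range and $\hat\phi_J-\hat\phi_{J+1}$ in its kernel. For this $E$ the inner product is $1/2$, a contradiction.

The right side of (9) is therefore positive. ∎

Corollary 1 is Theorem 1(i) with one stratum, $g\equiv1$ and $c_j=\mathbb 1(j\le J)$.

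**Proof of Theorem 2.** We use the prior (8) and the notation of the previous proof. Let $X''$ be the part of an unselected curve beyond the first $d$ coordinates. It is independent of those coordinates, and its law does not depend on $U$. Put
$$\psi(\rho)=\mathbb E\,\bar g_1(\rho+\|X''\|^2).$$
By (H2), $\psi$ is nondecreasing, and $\mathbb E\psi(|x|^2)=Q^*$ under $\nu_U$.

Given $U$, the matrix $x_nx_n^\top$ of a case is distributed as $xx^\top$ under $\psi(|x|^2)\nu_U(dx)/Q^*$. For a control, the factor $\psi/Q^*$ becomes $(1-\psi)/(1-Q^*)$. So, for every bounded function $F$ of $xx^\top$,
$$\mathbb E[F\mid U,\text{case}]-\mathbb E[F\mid U,\text{control}]=\frac{\operatorname{Cov}_{\nu_U}\big(F,\psi(|x|^2)\big)}{Q^*(1-Q^*)}.\tag{10}$$

Define $V(S;i,j)$ as follows. Draw $U\sim\mu_S$, then draw $i$ cases and $j$ controls, and add their matrices $xx^\top$ to $S$ to obtain $S'$. Set $V(S;i,j)=\mathbb E\operatorname{tr}(\Pi(S')c^U)$.

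Take any sequential design. Let $\mathcal F_n$ be generated by the randomization and the first $n$ curves, and let $S_n=\sum_{r\le n}x_rx_r^\top$. Each label is determined by the past, so the posterior given $\mathcal F_n$ is $\mu_{S_n}$. We claim that, almost surely,
$$V(S_n;i+1,j)\ \ge\ V(S_n;i,j+1)\qquad\text{when }n+i+j=N-1.\tag{11}$$

To see this, first draw the $i+j$ curves common to both sides and condition on them. The accumulated matrix is a sum of $N-1\ge J$ terms $xx^\top$ whose vectors have a joint density. Its $J$-th eigenvalue is therefore almost surely simple, and the posterior is the Itzykson–Zuber measure of this matrix. Then (10) and Lemma 3 give (11).

Let $R_d(m)$ be the risk $R_d$ for the fixed design with $m$ cases, so that
$$R_d(m)=\sum_{j\le J}c_j-V(0;m,N-m).$$
With $n=0$, (11) shows that $R_d(m)$ is nonincreasing in $m$. As before, $R_d(m)$ equals or tends to $R(m)$. This proves the first assertion.

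Suppose now that the design draws at most $m$ cases. Let $k_n$ be the number of cases among the first $n$ draws, and set
$$i_n=\min(m-k_n,\ N-n),\qquad V_n=V(S_n;\ i_n,\ N-n-i_n).$$
By Bayes' formula there are three possibilities for the next draw.

- It is a case. Then $i_{n+1}=i_n-1$, and $\mathbb E[V_{n+1}\mid\mathcal F_n]=V_n$.
- It is a control and $i_n<N-n$. Then $i_{n+1}=i_n$, and again $\mathbb E[V_{n+1}\mid\mathcal F_n]=V_n$.
- It is a control and $i_n=N-n$. Then $\mathbb E[V_{n+1}\mid\mathcal F_n]=V(S_n;N-n-1,1)\le V_n$, by (11).

Thus $(V_n)$ is a bounded supermartingale. By Lemma 2, every estimator satisfies $\mathbb E[\operatorname{tr}(\tilde\Pi C_\phi)\mid\mathcal F_N]\le V_N$. Its Bayes risk, and hence its maximal risk, is at least $\sum_{j\le J}c_j-V_0=R_d(m)$.

Letting $d\to\infty$ if necessary gives the lower bound $R(m)$. Ordinary PCA with the fixed design of $m$ cases attains it. ∎

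**Proof of Proposition 1.** By the law of large numbers, $N^{-1}\sum_nX^{(n)}\otimes X^{(n)}$ converges in probability to
$$\Gamma^H=\mathbb E\Big[\Big(\frac{H^*}{Q^*}\pi(X)+\frac{1-H^*}{1-Q^*}(1-\pi(X))\Big)X\otimes X\Big].$$
Under (H1), (a) and (b) show that $\Gamma^H$ is diagonal in the basis $\phi$. Its entries are nonincreasing, and decrease strictly wherever the $\lambda_j$ do. Consistency follows.

Conversely, assume consistency for $J=1$ whenever $\lambda_1>\lambda_2$. The sample projector commutes with the sample operator, so $\Phi_1$ commutes with $\Gamma^H$. Hence
$$0=\langle\Gamma^H\phi_1,\phi_2\rangle=\frac{H^*-Q^*}{Q^*(1-Q^*)}\,\mathbb E[\pi(X)\xi_1\xi_2].$$

Rotate $(\phi_1,\phi_2)$ in their plane by an angle $\theta$, and let $Q(\theta)$ be the resulting share of cases. Differentiating the Gaussian density gives
$$Q'(\theta)=(\lambda_2^{-1}-\lambda_1^{-1})\,\mathbb E[\pi(X)\xi_1\xi_2],$$
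computed in the rotated model. So $(Q-H^*)Q'\equiv0$. Then $(Q-H^*)^2$ is constant, and so is $Q$ by continuity.

Multiply the eigenvalues of index $j\ge3$ by $\varepsilon$ and let $\varepsilon\to0$. Since $\pi$ is bounded and continuous, $\mathbb E[\pi(Ox)-\pi(x)]=0$ for every plane in $\mathcal H$, every rotation $O$ of that plane, and every centred Gaussian $x$ in it with two distinct positive eigenvalues.

These laws form an exponential family with an open parameter set, so $xx^\top$ is complete. The even part of $\pi(Ox)-\pi(x)$ is a continuous function of $xx^\top$ with mean zero, and therefore vanishes. Any two vectors of equal norm are related by a plane rotation, so (H1) holds. ∎

**Proof of Proposition 2.** Put $r=\|X\|^2-\xi_1^2$ and $\delta=\frac14(\lambda_2^{-1}-\lambda_1^{-1})$. Given $\varepsilon>0$, choose $0<\theta<1/(2\lambda_1)$ with $\theta+\delta\varepsilon>1/(2\lambda_1)$. Since $\theta+\delta<1/(2\lambda_2)$, we have $\mathbb Ee^{\theta\|X\|^2+\delta r}<\infty$. Markov's inequality gives
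$$\mathbb P(\|X\|^2>t,\ r>\varepsilon t)=O\big(e^{-(\theta+\delta\varepsilon)t}\big).$$
On the other hand, $Q^*\ge\mathbb P(\xi_1^2>t)=e^{-t/(2\lambda_1)+o(t)}$.

So each case satisfies $r=o_p(t)$ and $\xi_1^2\ge t-o_p(t)$, while the law of a control tends to $\mathcal N(0,\Gamma_\phi)$ in total variation. The unweighted operator, divided by its trace, therefore tends in probability to $\phi_1\otimes\phi_1$. Hence $R(m)\to0$.

In the design-weighted operator, the contribution of the cases has expected trace $N\,\mathbb E[\|X\|^2\mathbb 1(\|X\|^2>t)]$, which tends to $0$. The risk thus tends to that of ordinary PCA on $N-m$ independent Gaussian curves. This limit is positive, because $\phi_1$ is almost surely not their leading eigenvector. ∎
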